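# The Price of a Common Certificate in Data-Driven Stabilization by Static Gains: A Sharp Three-Halves Law and NP-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy data confine a discrete-time linear system to a matrix ellipsoid. The standard design imposes one quadratic Lyapunov function on the whole ellipsoid. Partitioning the ellipsoid and certifying each cell separately removes this restriction. For static state feedback and nondegenerate ellipsoids, this paper determines how much a partition can gain in the worst case and shows that the full benefit is intractable. Let $\sigma$ be the norm of the state data. A gain that stabilizes every model at noise radius $r$ has a common quadratic Lyapunov function at radius $r^{3/2}/(28\sqrt\sigma)$. This holds in every dimension and is sharp up to the constant. On the other hand, deciding whether any gain stabilizes all consistent models is NP-hard, even for one input and one trajectory. For data from one-step experiments, no polynomial-time design can guarantee a loss in radius below a fixed positive power of the signal-to-noise ratio $\sigma/r$, unless P = NP.

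## I. Introduction

Modares [1] minimizes a domain-randomized linear quadratic regulator (LQR) cost over static gains that stabilize an entire set of models learned from data. To reduce conservatism, the set is divided into cells, each with its own Lyapunov certificate. The certificates are computed in advance, and their adaptive design is left as future work. Two questions follow. How much more noise can cell-dependent certificates tolerate than a common one? Can an efficient algorithm obtain that tolerance?

Both questions concern the foundations of data-driven control. For noise-free data, a linear matrix inequality (LMI) decides whether one gain stabilizes all consistent models [2]. For noise of bounded energy, the consistent models form a matrix ellipsoid, and the known exact LMIs decide only whether a *common quadratic* certificate exists [3], [4]. The noise tolerance of that certificate is studied in [5].

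In the language of robust control, the two notions are the real and the complex stability radius. Their ratio is known to be unbounded [6]. The real radius of a given gain can be computed from a formula [7], and the complex radius can be maximized through Riccati equations [8]. With dynamic controllers of unrestricted order, real uncertainty of rank one admits convex synthesis [9]. The classical hardness results use interval uncertainty, lists of plants, or bounds on the gain [10], [11]. Static output feedback was shown to be NP-hard in 2026 [12]–[15]. None of these results covers unconstrained state feedback against one unstructured real block, which is the problem that noisy data pose.

This paper answers both questions for static gains. Let $\chi$ denote the signal-to-noise ratio defined in Section II.

1. A partition enlarges the tolerable noise radius by a factor of at most $28\sqrt\chi$ (Theorem 1). The bound does not involve the dimension, the gain, or the conditioning of the data. Its order is attained (Proposition 1).
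2. Stabilization from noisy data is NP-hard (Theorem 2). Unless P = NP, every polynomial-time design loses a factor $\chi^{1/1000}$ on some data (Corollary 1). The domain-randomized LQR problem with stability required on the whole ellipsoid is also NP-hard to approximate, even when a certified initial gain is supplied (Corollary 2).

Thus the LMI pays a polynomial price, and some polynomial price is unavoidable unless P = NP. The best exponent for efficient algorithms is not determined here.

Two ideas are borrowed. The conformal map onto a slit plane comes from gain-margin optimization [16]. Placing logical constraints at separated frequencies is used in the output-feedback reductions [14], [15]. The new ingredients are an inequality that compares a transfer matrix with its conjugate, and an uncertain oscillator that forces an unconstrained gain close to a prescribed subspace.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. A bar denotes entrywise conjugation, and $\mathrm i^2=-1$. A matrix is Schur if its spectral radius is below one. The constants $c,C>0$, and those implied by $O(\cdot)$, are absolute.

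## II. Problem Formulation

### A. Data and Consistent Models

Consider $x^+=Ax+Bu+w$, with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $p:=n+m$. As in [1], the data are normalized so that the regressor matrix $Z=\operatorname{col}(X,U)\in\mathbb R^{p\times p}$ is invertible. The successor states form $Y\in\mathbb R^{n\times p}$. The models consistent with noise of spectral norm at most $r>0$ are

$$
\mathcal M(r):=\{[A\ \ B]=(Y+\Delta)Z^{-1}:\ \Delta\in\mathbb R^{n\times p},\ \|\Delta\|\le r\}.\tag{1}
$$

Define the signal size and the signal-to-noise ratio by

$$
\sigma:=\max\{\|X\|,\|Y\|\},\qquad \chi:=\sigma/r .
$$

Every nondegenerate data ellipsoid has this form. Let $(X_-,U_-,X_+)$ be a record of any length whose regressors have Gram matrix $\Gamma\succ0$, and let the noise satisfy $WW^\top\preceq\Omega$. Let $\hat\theta$ be the least-squares estimate and $\hat W$ its residual. The consistent models are $\hat\theta+E\Delta\Gamma^{-1/2}$ with $\|\Delta\|\le1$, where $EE^\top=\Omega-\hat W\hat W^\top$. If $E$ is invertible, the coordinates $E^{-1}x$ give (1) with

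$$
r=1,\qquad Z=\operatorname{diag}(E^{-1},I)\Gamma^{1/2},\qquad Y=E^{-1}\hat\theta\Gamma^{1/2}.
$$

In this case $\sigma\le\max\{\|E^{-1}X_-\|,\|E^{-1}X_+\|\}$.

For $u=Kx$, put $G_K:=Z^{-1}\operatorname{col}(I,K)$. Then $XG_K=I$, and the closed-loop matrices are $(Y+\Delta)G_K$. The gain *stabilizes* $\mathcal M(r)$ if all of them are Schur.

### B. Partitioned and Common Certificates

**Problem 1:** Given $(Z,Y)$ and $r$, decide whether some gain stabilizes $\mathcal M(r)$, and find one if so.

**Problem 2:** Given also a design distribution on $\mathcal M(r)$, minimize the expected stationary LQR cost over the gains that stabilize $\mathcal M(r)$.

A *certificate* for a set of closed loops is a compact convex neighborhood $\mathcal X$ of the origin and a number $\lambda<1$ such that each closed loop maps $\mathcal X$ into $\lambda\mathcal X$. It is *quadratic* if $\mathcal X$ is an ellipsoid centered at the origin. It is *common* if it serves all of $\mathcal M(r)$. The next lemma identifies Problem 1 with the limit of arbitrarily fine partitions.

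**Lemma 1.** A gain stabilizes $\mathcal M(r)$ if and only if $\mathcal M(r)$ can be divided into finitely many cells, each having a polyhedral certificate.

*Proof.* A certificate implies Schur stability. Conversely, a Schur matrix is a strict contraction in some norm, and hence in a nearby polyhedral norm. That norm also contracts all nearby matrices. By compactness, each cell of a sufficiently fine grid lies in one such neighborhood. ∎

## III. How Much a Partition Can Gain

**Motivating example:** For small $\omega>0$, consider

$$
A=\begin{bmatrix}1-\omega^2&-1\\ \omega^2&1-\omega^2\end{bmatrix},\qquad B=\begin{bmatrix}0\\ \omega^3\end{bmatrix}.\tag{2}
$$

This is a discrete-time version of the oscillator that separates the real and complex radii [6]. Let the data be its noise-free trajectory from $x_0=(0,1)$ under the inputs $0,0,1$.

**Proposition 1.** For these data and all small $\omega$, one has $c\le\sigma\le C$, and some gain stabilizes $\mathcal M(c\omega^2)$. No gain has a common certificate, of any shape, on $\mathcal M(C\omega^3)$.

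*Proof.* See Appendix A. ∎

Here a partition gains a factor of order $1/\omega$, which is of order $\sqrt\chi$. The rest of the section shows that this is the worst case.

### A. Consequences of Real Robust Stability

Let $K$ stabilize $\mathcal M(r)$, and set

$$
\gamma:=1/r,\qquad F:=YG_K,\qquad R(z):=(zI-F)^{-1},\qquad M(z):=G_KR(z).
$$

For all real unit vectors $u,v$ and all $|z|\ge1$,

$$
u^\top M(z)v\notin\{t\in\mathbb R:\ |t|\ge\gamma\}.\tag{3}
$$

Indeed, if $u^\top M(z)v=t$ were in this set, then $\Delta=vu^\top/t$ would be admissible and $z$ would be an eigenvalue of $F+\Delta G_K$.

The first lemma bounds $M$ away from the unit circle.

**Lemma 2.** For $|z|>1$,

$$
\|M(z)\|\le2\gamma\max\Big\{1,\ \frac{2|\operatorname{Im}z|}{|z|^2-1}\Big\}.
$$

If every closed loop on $\mathcal M(r)$ has spectral radius at most $\lambda\in(0,1)$, then $\|M(z)\|\le4\gamma\lambda/(1-\lambda^2)$ for $|z|=1$.

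*Proof.* See Appendix B. ∎

The second lemma shows that $M$ cannot strongly amplify a vector without also amplifying its conjugate.

**Lemma 3.** For $|z|\ge1$ and complex matrices $V$ of compatible size,

$$
\|M\bar V\|\le\sqrt2\,(\|MV\|+2\gamma\|V\|),\qquad
\|\bar VM\|\le\sqrt2\,(\|VM\|+2\gamma\|V\|).
$$

*Proof.* Fix $x\in\mathbb C^n$ and a real unit vector $u$. The vector $v_\phi=e^{\mathrm i\phi}x+e^{-\mathrm i\phi}\bar x$ is real and has norm at most $2\|x\|$. Since $v_{\phi+\pi}=-v_\phi$, the number $u^\top Mv_\phi$ is real for some $\phi$. For that $\phi$, (3) gives

$$
|u^\top M\bar x|-|u^\top Mx|\le|u^\top Mv_\phi|\le2\gamma\|x\|.
$$

Choose $u$ along the longer of the real and imaginary parts of $M\bar x$. Then $|u^\top M\bar x|\ge\|M\bar x\|/\sqrt2$, and the first inequality follows. The matrix $M^\top$ also satisfies (3), which gives the second. ∎

### B. The Three-Halves Law

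The proof uses the following form of the small-gain theorem [17]. If $F$ is Schur and $r'\max_{|z|=1}\|M(z)\|<1$, then one matrix $P\succ0$ satisfies $(F+\Delta G_K)^\top P(F+\Delta G_K)\prec P$ for all $\|\Delta\|\le r'$.

**Theorem 1.** If a static gain $K$ stabilizes $\mathcal M(r)$, then $K$ has a common quadratic certificate on $\mathcal M(r')$, where

$$
r'=\frac{r}{28\sqrt\chi}=\frac{r^{3/2}}{28\sqrt\sigma}.\tag{4}
$$

If $K$ has cellwise certificates on $\mathcal M(r)$ with contraction factors at most $\lambda\in(0,1)$, the conclusion also holds for every $r'<r(1-\lambda^2)/(4\lambda)$.

*Proof.* The last statement follows from Lemma 2. For (4), start from

$$
R=XM,\qquad (zX-Y)M=I.\tag{5}
$$

The matrices $M(\pm1)$ are real, so (3) gives $\|M(\pm1)\|\le\gamma$. Then (5) at $z=1$ gives $\chi\ge1/2$.

Let $z$ be nonreal with $1\le|z|\le3/2$. Lemma 3 with $V=zX-Y$ yields $\|(\bar zX-Y)M\|\le\sqrt2(1+5\chi)$. By (5), $(z-\bar z)R=I-(\bar zX-Y)M$. Therefore

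$$
\|R\|\le\frac{1+\sqrt2+5\sqrt2\chi}{2|\operatorname{Im}z|}\le\frac{6\chi}{|\operatorname{Im}z|}.
$$

The resolvent identity gives $M'=-MR$ and $M\bar R=(M-\bar M)/(\bar z-z)$. Lemma 3 with $V=\bar R$ now yields

$$
\|M'\|\le\sqrt2\,(\|M\bar R\|+2\gamma\|R\|)\le\frac{\sqrt2\,\|M\|+17\gamma\chi}{|\operatorname{Im}z|}.\tag{6}
$$

Fix a nonreal $z_0$ on the unit circle, and put

$$
y:=|\operatorname{Im}z_0|,\qquad s:=\frac1{4\sqrt\chi}\le\frac{\sqrt2}4,\qquad z_1:=(1+sy)z_0 .
$$

Lemma 2 gives $\|M(z_1)\|\le2.4\gamma/s$. Let $M_*$ be the maximum of $\|M\|$ on the segment from $z_0$ to $z_1$. This segment has length $sy$, and $|\operatorname{Im}z|\ge y$ on it. Integrating (6) gives

$$
M_*\le2.4\gamma/s+s(\sqrt2M_*+17\gamma\chi).
$$

Since $\sqrt2s\le1/2$, it follows that $\|M(z_0)\|\le M_*\le27.7\gamma\sqrt\chi$. The small-gain theorem completes the proof. ∎

**Remark 1.** Proposition 1 shows that (4) is sharp up to the constant, even if the gain may be redesigned and the common certificate may be polyhedral. To read (4) in terms of sample size, hold the center fixed and let the radius shrink as $\sigma T^{-1/2}$. If a partition succeeds at $T$, then the LMI of [3], [4] succeeds at $784\,T^{3/2}$.

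## IV. Hardness of Removing the Conservatism

**Theorem 2.** There are an absolute constant $C_0$ and a polynomial-time algorithm with the following property. Its input is a 3-CNF formula with $N$ variables and clauses in total, and an integer $L\ge2$ written in binary. Its output is rational single-input data $(Z,Y)$ such that:

(a) if the formula is satisfiable, some static gain stabilizes $\mathcal M(1)$;

(b) every static gain that stabilizes $\mathcal M(1/L)$ gives a satisfying assignment, through the signs of explicit rational linear functions of its entries;

(c) $\sigma\le(C_0NL)^{850}$.

Properties (a) and (b) can also be obtained with data that form a single trajectory.

### A. Construction

Put $q:=C_0NL$ and $\varepsilon:=q^{-50}$, where $C_0$ is a sufficiently large integer. The plant consists of a slow *core*, which encodes the formula, and one fast *oscillator*, which restricts the gain.

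Let $y$ be a real vector with one entry for each variable. For clause $j$, let $s_j(y)$ be the sum of the three corresponding entries, with a minus sign for each negated literal. The core is made of gadgets. Each mode $l$ of a gadget $\ell$ has a real number $a_l$ and a complex number $\rho_l(y)$ that is linear in $y$. The gadget matrix is $B_\ell(y):=\operatorname{diag}(a_l)+\mathbf 1(\rho_l(y))^\top$.

| Gadget | Modes $(a_l,\rho_l(y))$ | Eigenvalues of $B_\ell(y)$ |
|---|---|---|
| Variable $j$ | $(1,-\mathrm iy_j)$ and $(-3,-\mathrm iy_j)$ | $-1-\mathrm iy_j\pm\sqrt{4-y_j^2}$ |
| Clause $j$ | $(-3,-s_j(y))$ | $-3-s_j(y)$ |
| Balance for clause $j$ | $(-7,s_j(y))$ | $-7+s_j(y)$ |

Number the gadgets $1,2,\dots$, and let $\omega_l$ be the number of the gadget that contains mode $l$. With complex states and one real input, the nominal plant is

$$
\xi_l^+=(1+\mathrm i\varepsilon^2\omega_l+\varepsilon^3a_l)\xi_l+u\quad(1\le l\le2N),\qquad \xi_0^+=\mathrm i\xi_0+u.\tag{7}
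$$

Identifying $\mathbb C$ with $\mathbb R^2$ gives a real pair $(A,b)$ of order $n=4N+2$. The subscripts $\mathrm c$ and $0$ denote the core and oscillator parts. Every real gain can be written as

$$
u=k^\top\xi=2\operatorname{Re}\sum_{l\ge0}\kappa_l\xi_l ,
$$

so that $k=2\bar\kappa$ under this identification.

Let $\Pi$ be the orthogonal projection onto the real subspace $\{\overline{\rho(y)}\}\subset\mathbb R^{4N}$. The balance gadgets make $\operatorname{Re}\sum_l\rho_l(y)=0$, so

$$
\Pi b_{\mathrm c}=0.\tag{8}
$$

Define

$$
E_{\mathrm c}:=q^{-1}(I-\Pi+\varepsilon\Pi),\qquad E:=\operatorname{diag}(E_{\mathrm c},\tfrac12,\varepsilon^{-4}),
$$

where the last two entries act on $\operatorname{Re}\xi_0$ and $\operatorname{Im}\xi_0$. In the coordinates $x=E^{-1}\xi$, the data are the one-step experiments

$$
Z=\operatorname{diag}(\varepsilon^{-15}E^{-1},1),\qquad Y=E^{-1}[\varepsilon^{-15}A\ \ \ b].\tag{9}
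$$

Write $\Delta=[\Delta_1\ \ \Delta_2]$, where $\Delta_2$ is the last column. In the coordinates $\xi$, the models (1) are

$$
[A+\varepsilon^{15}E\Delta_1\quad b+E\Delta_2].\tag{10}
$$

The input direction of the oscillator is uncertain over almost half a turn. Its feedback must therefore have an almost exactly prescribed phase. The core adds a model-dependent phase shift proportional to $\|E_{\mathrm c}k_{\mathrm c}\|$. Robust stability thus forces $k_{\mathrm c}$ close to the range of $\Pi$, where stabilizing the core means satisfying the formula.

### B. Correctness of the Reduction

**Lemma 4.** If the formula is satisfiable, there is a gain $k$ with $\|Ek\|\le1$ for which every closed loop $F$ of (10) with $\|\Delta_1\|,\|\Delta_2\|\le1$ is Schur. Moreover, $\|(zI-F)^{-1}\|\le2\varepsilon^{-10}$ for $|z|\ge1$.

*Proof.* See Appendix D. ∎

**Lemma 5.** Suppose $k$ stabilizes (10) for $\Delta_1=0$ and all $\|\Delta_2\|\le1/L$. Define $y$ by $\Pi k_{\mathrm c}=2\varepsilon^3\overline{\rho(y)}$. Then the signs of the entries of $y$ satisfy the formula.

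*Proof.* See Appendix E. ∎

*Proof of Theorem 2.* The data (9) are rational and computable in time polynomial in $N$ and $\log L$. Lemmas 4 and 5 give (a) and (b). Since $\|E^{-1}\|=q/\varepsilon$ and $\|A\|\le2$, one has $\sigma\le\varepsilon^{-17}$, which is (c).

For a single trajectory, build $(A,b,E)$ with $3^nL$ in place of $L$. The eigenvalues of $A$ are distinct and $b$ excites every mode. Hence $\mathcal K:=[b\ \ Ab\ \cdots\ A^{n-1}b]$ is invertible. Write $A^nb=\mathcal Kd$. Up to sign, the entries of $d$ are coefficients of the characteristic polynomial of $A$, so $\|(d,1)\|\le3^n$.

Choose a rational $\tau>0$ of polynomial length with $\tau\|\mathcal K^{-1}\|\le\varepsilon^{15}$. Start the nominal plant at $\xi=b/\tau$, apply $n$ zero inputs and then the input $3^n$, and record $x=E^{-1}\xi$. In the coordinates $\xi$, the consistent models are

$$
[A+\tau E\Delta_1\mathcal K^{-1}\quad b+3^{-n}E(\Delta_2-\Delta_1d)].
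$$

Lemma 4 covers all of them when $\|\Delta\|\le1$. Those with $\Delta_1=0$ and $\|\Delta_2\|\le1/L$ are the models required by Lemma 5. ∎

### C. Consequences for Design

**Corollary 1.** Fix an integer $j\ge1$. Unless P = NP, no polynomial-time algorithm does any of the following for all single-input data:

(a) decide Problem 1, or approximate the supremum of the radii that a static gain can stabilize within a factor $2^{n^j}$, even for a single trajectory;

(b) given that some static gain stabilizes $\mathcal M(r)$, return one that stabilizes $\mathcal M(r\,n^{-j}\chi^{-1/1000})$;

(c) decide Problem 1 when the noise is bounded entrywise, so that the models form a matrix zonotope.

*Proof.* For (a), take $L=2^{2n^j+1}$ in Theorem 2. For (b), take $r=1$ and $L=N^h$ with $h$ a large constant. Then $n^j\sigma^{1/1000}\le n^j(C_0N^{h+1})^{0.85}\le L$. For a satisfiable formula, the returned gain therefore gives a satisfying assignment, which can be checked. For (c), the set with $|\Delta_{ab}|\le1/p$ for all $a,b$ lies between $\mathcal M(1/p)$ and $\mathcal M(1)$. Take $L=p$. ∎

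The algorithm of [1] starts from a certified gain. Such a starting point does not remove the difficulty.

**Corollary 2.** It is NP-hard to find a feasible gain for Problem 2 whose cost is within a factor $L$ of the infimum, where $L\ge2$ is given in binary. This holds whichever design distribution on $\mathcal M(r)$ is used, and even if a gain with a common quadratic certificate is supplied. The instances have $n+1$ inputs.

*Proof.* See Appendix F. ∎

## V. Conclusion

For static gains and nondegenerate data ellipsoids, cell-dependent certificates enlarge the tolerable noise radius by at most a constant times the square root of the signal-to-noise ratio, and this order is attained. Obtaining their full benefit is NP-hard. Unless P = NP, the exact test for noise-free data therefore has no polynomial-time counterpart for noisy data. Two questions remain open here: the best exponent between $1/1000$ and $1/2$ for efficient algorithms, and the corresponding results for controllers with memory.

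## Appendix A: Proof of Proposition 1

As $\omega\to0$, the columns of $Z$ tend to $(0,1,0)$, $(-1,1,0)$, and $(-2,1,1)$, which are independent. Hence $c\le\sigma\le C$, and $\mathcal M(r)$ lies between two balls about $[A\ \ B]$ whose radii are constant multiples of $r$.

Take $K=0$. For a real $D$ with $\|D\|\le1$,

$$
\begin{aligned}
\det(A+D)&=1-\omega^2+\omega^4+O(\|D\|),\\
\det(I-A-D)&=\omega^2+\omega^4+O(\|D\|),\\
\det(I+A+D)&=4+O(\omega^2+\|D\|).
\end{aligned}
$$

If $\|D\|\le c\omega^2$, the first number lies in $(0,1)$ and the other two are positive. These conditions imply that a real $2\times2$ matrix is Schur.

The set $\mathcal M(C\omega^3)$ contains the two models $[A\pm3\omega^3e_2e_1^\top\ \ \ 0]$, whose closed loops do not depend on $K$. In the coordinates $(\omega x_1,x_2)$, these closed loops are

$$
\begin{bmatrix}1-\omega^2&-\omega\\ \omega\pm3\omega^2&1-\omega^2\end{bmatrix}.
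$$

When the state has polar angle $\phi$, choose the sign of $\cos\phi\sin\phi$. The angle then advances by $\omega+O(\omega^2)$, and the squared norm is multiplied by

$$
1+\omega^2(6|\cos\phi\sin\phi|-1)+O(\omega^3).
$$

The mean of $6|\cos\phi\sin\phi|$ is $6/\pi>1$. For small $\omega$, each full turn therefore multiplies the squared norm by at least $1+c\omega$. The trajectory is unbounded, which a common certificate would forbid. ∎

## Appendix B: Proof of Lemma 2

The map $w\mapsto2w/(1+w^2)$ takes the unit disc conformally onto $\mathbb C\setminus\{t\in\mathbb R:|t|\ge1\}$. By (3), for real unit vectors $u,v$,

$$
u^\top M(z)v=\gamma\,\frac{2w(z)}{1+w(z)^2},
$$

where $w$ is analytic on $|z|>1$ and at infinity. Moreover, $|w|<1$, $w(\infty)=0$, and $w(\bar z)=\overline{w(z)}$. The Schwarz–Pick lemma, applied to the points $z$ and $\bar z$, gives

$$
\frac{2|\operatorname{Im}w|}{1-|w|^2}\le\frac{2|\operatorname{Im}z|}{|z|^2-1}.
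$$

Also,

$$
\Big|\frac{2w}{1+w^2}\Big|^2=\frac{4(\operatorname{Re}w)^2+4(\operatorname{Im}w)^2}{4(\operatorname{Re}w)^2+(1-|w|^2)^2}\le\max\Big\{1,\frac{4(\operatorname{Im}w)^2}{(1-|w|^2)^2}\Big\}.
$$

The first claim follows from $\|M\|\le\|\operatorname{Re}M\|+\|\operatorname{Im}M\|\le2\max_{u,v}|u^\top Mv|$.

Under the bound on the spectral radius, (3) holds on $|z|>\lambda$. The Schwarz lemma then gives $|w|\le\lambda$ on the unit circle, which proves the second claim. ∎

## Appendix C: Preliminaries for Lemmas 4 and 5

*Separation of frequencies.* Let $D=\operatorname{diag}(d_j)$, where any two entries are equal or at least $1$ apart. For a matrix $H$, let $H_{\mathrm d}$ keep the entries $H_{jk}$ with $d_j=d_k$ and set the others to zero. If $\varepsilon\|H\|_F\le1/2$, there is a matrix $T$ with $\|T\|,\|T^{-1}\|\le2$ such that

$$
T^{-1}(\varepsilon^{-1}D+H)T=\varepsilon^{-1}D+H_{\mathrm d}+O(\varepsilon\|H\|_F^2).\tag{11}
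$$

To see this, set $V_{jk}=H_{jk}/(d_k-d_j)$ when $d_j\ne d_k$, and $V_{jk}=0$ otherwise. Take $T=I+\varepsilon V$. Then $\|V\|\le\|H\|_F$ and

$$
(\varepsilon^{-1}D+H)T-T(\varepsilon^{-1}D+H_{\mathrm d})=\varepsilon(HV-VH_{\mathrm d}).
$$

The coordinates $(\xi,\bar\xi)$ differ from the real ones by a multiple of a unitary map. In them, the nominal closed loop $F$ of (7) satisfies

$$
\varepsilon^{-3}(F-I)=\varepsilon^{-1}D+H,\qquad H=\operatorname{diag}(a,a)+\varepsilon^{-3}\mathbf 1(\kappa,\bar\kappa)^\top.\tag{12}
$$

Here $a_0:=0$, and $D$ has the entries $\pm\mathrm i\omega_l$ and $(\pm\mathrm i-1)\varepsilon^{-2}$. The same formula holds for the core alone after the oscillator entries are deleted.

*The characteristic polynomial.* Let $\Delta_1=0$ and $\|\Delta_2\|\le1$. Write the input vector of the core as $\tilde b_{\mathrm c}=b_{\mathrm c}+E_{\mathrm c}\Delta_{\mathrm c}$, and that of the oscillator as $\tilde b_0=1+t'+\mathrm it$. Define real numbers $\alpha,\beta$ and functions $g,S$ by

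$$
\alpha-\mathrm i\beta:=2\kappa_0\tilde b_0,\qquad g(z):=k_{\mathrm c}^\top(zI-A_{\mathrm c})^{-1}\tilde b_{\mathrm c},\qquad S:=\frac1{1-g}.
$$

The oscillator contributes $(\alpha z+\beta)/(z^2+1)$ to the loop gain. The closed-loop characteristic polynomial is therefore

$$
\det(zI-A_{\mathrm c})\big[(z^2+1)(1-g(z))-\alpha z-\beta\big].\tag{13}
$$

Put $\eta:=\|E_{\mathrm c}k_{\mathrm c}\|$, $f:=k_{\mathrm c}^\top\tilde b_{\mathrm c}$, and $\mathbb D:=\{z:|z-\mathrm i|\le1/3\}$. One has $\|A_{\mathrm c}-I\|\le q\varepsilon^2$, $\|\tilde b_{\mathrm c}\|\le q$, and $\|k_{\mathrm c}\|\le q\eta/\varepsilon$. Since $|z-1|\ge1$ on $\mathbb D$,

$$
g(z)=\frac f{z-1}+O(q^3\varepsilon\eta),\qquad z\in\mathbb D.\tag{14}
$$

## Appendix D: Proof of Lemma 4

Take $y_j=\pm2$ according to a satisfying assignment, and set

$$
\kappa_l=\varepsilon^3\rho_l(y)\quad(l\ge1),\qquad 2\kappa_0=-\mathrm i\varepsilon^5 .
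$$

Then $\|k_{\mathrm c}\|=O(\varepsilon^3\sqrt N)$, $\eta=O(\varepsilon^4q^{-1/2})$, and $\|Ek\|\le1$. Assume first that $\Delta_1=0$.

*Step 1: the core.* Since $s_j(y)\in\{-2,2,6\}$, each gadget matrix belongs to a fixed finite list of Hurwitz matrices. Let $F_{\mathrm c}:=A_{\mathrm c}+\tilde b_{\mathrm c}k_{\mathrm c}^\top$. In (12) for the core, $\|H\|_F=O(q)$, and the uncertainty adds a term of norm $O(q^{-1/2})$. By (11), $F_{\mathrm c}$ is similar, with condition number at most $4$, to

$$
\tilde F=I+\varepsilon^3\big(\varepsilon^{-1}D+H_{\mathrm d}+O(q^{-1/2})\big).
$$

The blocks of $H_{\mathrm d}$ are the gadget matrices and their conjugates. The block-diagonal solution of $H_{\mathrm d}^*P+PH_{\mathrm d}=-I$ satisfies $cI\preceq P\preceq CI$. It commutes with $D$, which is skew-Hermitian. Thus

$$
\tilde F^*P\tilde F=P-\varepsilon^3I+O(\varepsilon^3q^{-1/2}+\varepsilon^4q^2)\preceq(1-c\varepsilon^3)P .
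$$

For $|z|\ge1$, it follows that

$$
\|(zI-F_{\mathrm c})^{-1}\|=O(\varepsilon^{-3}),\qquad S(z)=1+k_{\mathrm c}^\top(zI-F_{\mathrm c})^{-1}\tilde b_{\mathrm c}=O(q).\tag{15}
$$

*Step 2: the oscillator.* Here $|t'|\le1/2$ and $|t|\le\varepsilon^{-4}$. Hence $|\alpha|\le\varepsilon$ and $\varepsilon^5/2\le\beta\le2\varepsilon^5$. Define

$$
\psi(z):=z+z^{-1}-(\alpha+\beta z^{-1})S(z).
$$

Let $|z|\ge1$. Outside $\mathbb D$ and its mirror image, $|z+z^{-1}|\ge1/3$, so (15) gives $|\psi|\ge1/4$. On $\mathbb D$, (8) gives $|f|\le\eta$, and (14) then gives $S-1=O(\eta)$. There $\operatorname{Im}(z+z^{-1})\ge0$ and $\operatorname{Im}z/|z|^2\ge3/8$, so

$$
\operatorname{Im}\psi(z)\ge\tfrac38\beta-O(\varepsilon\eta)\ge\varepsilon^5/6 .
$$

By conjugate symmetry, $|\psi|\ge\varepsilon^5/6$ on all of $|z|\ge1$.

*Step 3: the interconnection.* For $|z|\ge1$, eliminate the core from $(zI-F)\xi=w$. This gives

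$$
\begin{aligned}
(zI-A_0-S\tilde b_0k_0^\top)\xi_0&=w_0+\tilde b_0k_{\mathrm c}^\top(zI-F_{\mathrm c})^{-1}w_{\mathrm c},\\
\xi_{\mathrm c}&=(zI-F_{\mathrm c})^{-1}(w_{\mathrm c}+\tilde b_{\mathrm c}k_0^\top\xi_0).
\end{aligned}
$$

The $2\times2$ matrix on the left has determinant $z\psi(z)$ and norm $O(|z|)$. Its inverse therefore has norm $O(\varepsilon^{-5})$. With $\|\tilde b_0\|=O(\varepsilon^{-4})$ and (15), this yields

$$
\|\xi_0\|=O(q\varepsilon^{-9})\|w\|,\qquad \|\xi_{\mathrm c}\|=O(q^2\varepsilon^{-7})\|w\|.
$$

Hence $\|(zI-F)^{-1}\|\le\varepsilon^{-10}$. The remaining perturbation $\varepsilon^{15}E\Delta_1$ has norm at most $\varepsilon^{11}$, so a Neumann series completes the proof. ∎

## Appendix E: Proof of Lemma 5

Only models with $t'=0$, $|t|\le\varepsilon^{-4}/q$, and $\|\Delta_{\mathrm c}\|\le1/q$ are used. All of them satisfy $\|\Delta_2\|\le1/L$. Write $2\kappa_0=\alpha_0-\mathrm i\beta_0$ and $\mu:=|2\kappa_0|$. Then $\alpha=\alpha_0+t\beta_0$ and $\beta=\beta_0-t\alpha_0$. Also $\mu>0$, since otherwise $\mathrm i$ is a root of (13).

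*Step 1: rough bounds.* In a monic Schur polynomial of degree $n$, the coefficients of $z^{n-1}$ and $z^{n-2}$ have moduli at most $n$ and $n^2/2$. The polynomials (13) at $t=0$ and at $t=\varepsilon^{-4}/q$ differ by $t(\beta_0z-\alpha_0)\det(zI-A_{\mathrm c})$. Therefore

$$
t|\beta_0|\le2n,\qquad t|\alpha_0+\beta_0\operatorname{tr}A_{\mathrm c}|\le n^2 .
$$

Since $|\operatorname{tr}A_{\mathrm c}|\le2n$, one has $t\mu\le7n^2\le q^2$, that is,

$$
\mu\le q^3\varepsilon^4.\tag{16}
$$

At $t=0$, the trace of the closed loop is $\operatorname{tr}A_{\mathrm c}+f+\alpha_0$. Hence $|f|\le q$ for every $\Delta_{\mathrm c}$ considered. These values of $f$ fill an interval of length $2\eta/q$, so $\eta\le q^2$. By (8),

$$
|f|\le\|b_{\mathrm c}\|\,\|(I-\Pi)k_{\mathrm c}\|+\eta\le q^2\eta .
$$

Because $f$ is real, $|(z-1-f)/(z-1)|$ lies between $1/3$ and $1+q$ on $\mathbb D$. The error in (14) is $O(q^5\varepsilon)$. Consequently $S$ is analytic on $\mathbb D$, and there

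$$
c/q\le|S|\le C,\qquad S-1=O(q^2\eta),\qquad \frac1S=\frac{z-1-f}{z-1}\big(1+O(q^3\varepsilon\eta)\big).\tag{17}
$$

*Step 2: the oscillator fixes a phase.* Take $t=\pm t_0$, where $t_0:=q^{-10}\varepsilon^{-4}$. By (16), $\nu:=\mu t_0\le q^{-7}$, and $|\alpha|+|\beta|=O(\nu)$. By Rouché's theorem, the equation $z^2+1=(\alpha z+\beta)S(z)$ has a root $\zeta=\mathrm i+O(\nu)$. By (13), it is a closed-loop eigenvalue. Dividing the equation by $\zeta$ and taking imaginary parts gives the exact identity

$$
|\zeta|^2-1=-\beta+\frac{|\zeta|^2}{\operatorname{Im}\zeta}\operatorname{Im}\big[(\alpha+\beta/\zeta)(S(\zeta)-1)\big].
$$

By (17) and Cauchy's estimate, the last term is a Lipschitz function of $\zeta$ near $\mathrm i$, with constant $O(\nu q^2\eta)$. Put $\Phi:=2\kappa_0S(\mathrm i)$, which does not depend on $t$. Replacing $\zeta$ by $\mathrm i$ in that term yields

$$
0>|\zeta|^2-1=\operatorname{Im}\Phi+t\operatorname{Re}\Phi+O(\nu^2q^2\eta).
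$$

Choose the sign of $t$ so that $t\operatorname{Re}\Phi\ge0$. Divide by $t_0|\Phi|$, which is at least $c\nu/q$. For every $\Delta_{\mathrm c}$ considered, this gives

$$
\frac{|\operatorname{Re}\Phi|}{|\Phi|}\le\frac1{t_0}+O(q^{-4}\eta).\tag{18}
$$

*Step 3: the phase restricts the core gain.* The claim is that

$$
\eta\le4q^{13}\varepsilon^4.\tag{19}
$$

Assume $\eta>0$, and take $\Delta_{\mathrm c}=\pm E_{\mathrm c}k_{\mathrm c}/(q\eta)$. The corresponding values of $f$ satisfy $f_+-f_-=2\eta/q$. By (17),

$$
\Big|\sin\arg\frac{\Phi_-}{\Phi_+}\Big|
=\frac{f_+-f_-}{|\mathrm i-1-f_+|\,|\mathrm i-1-f_-|}+O(q^3\varepsilon\eta)
\ge q^{-3}\eta-O(q^{-4}\eta).
$$

The left side is at most $|\operatorname{Re}\Phi_+|/|\Phi_+|+|\operatorname{Re}\Phi_-|/|\Phi_-|$. Thus (18) gives $q^{-3}\eta\le2/t_0+O(q^{-4}\eta)$. For large $C_0$, this proves (19).

*Step 4: decoding.* By (19), $\|\Pi k_{\mathrm c}\|\le4q^{14}\varepsilon^3$ and $\|(I-\Pi)k_{\mathrm c}\|\le4q^{14}\varepsilon^4$. Together with (16), this gives

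$$
\|\rho(y)\|\le2q^{14},\qquad \|\varepsilon^{-3}\kappa_{\mathrm c}-\rho(y)\|\le2q^{14}\varepsilon,\qquad \varepsilon^{-3}|\kappa_0|\le q^3\varepsilon .
$$

Hence $\|H\|_F\le q^{15}$ in (12). Let $H_*$ be block diagonal, with the gadget matrices $B_\ell(y)$, their conjugates, and two zeros for the oscillator. By (11), the matrix $\varepsilon^{-3}(F-I)$ is similar to $\Xi+\Xi'$, where

$$
\Xi:=\varepsilon^{-1}D+H_*,\qquad \|\Xi'\|=O(\varepsilon q^{30})=O(q^{-20}).
$$

The blocks of $\Xi$ have order at most two. Triangularizing each block unitarily shows that the resolvent of $\Xi$ is $O(q^{15})$ at distance at least $1/20$ from its spectrum. For $0\le s\le1$, the spectrum of $\Xi+s\Xi'$ therefore stays in the discs of radius $1/20$ about the eigenvalues of $\Xi$.

Eigenvalues of different blocks are at least $1/(2\varepsilon)$ apart, so each connected component of the union contains at most two discs. By continuity of eigenvalues, each eigenvalue of $\Xi$ is within $3/20$ of an eigenvalue of $\varepsilon^{-3}(F-I)$. The latter have negative real parts because $F$ is Schur. Thus every gadget eigenvalue has real part below $3/20$.

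The table in Section IV-A now gives $|y_j|>3/2$ for every variable and $s_j(y)>-4$ for every clause. A clause violated by the signs of $y$ would have $s_j(y)<-9/2$. Hence no clause is violated. ∎

## Appendix F: Proof of Corollary 2

Build (9) with $2$ in place of $L$, and work in the coordinates $x$. Put $A_x:=E^{-1}AE$, and note that $\|E\|\|E^{-1}\|\le\varepsilon^{-6}$. Add an input $v\in\mathbb R^n$ by using the data $\operatorname{diag}(Z,\varepsilon^{-7}I)$ and $[Y\ \ \varepsilon^{-7}I]$, with $r=1$. The models are

$$
x^+=(A_x+\varepsilon^{15}\Delta_1E)x+(E^{-1}b+\Delta_2)u+(I+\varepsilon^7\Delta_3)v+w .
$$

Let $w$ have covariance $I$, and take the stage cost $\|x\|^2+u^2+L\varepsilon^{-67}\|v\|^2$. Under $u=0$ and $v=-A_xx$, every closed loop has norm at most $1/2$. This is the certified initial gain.

Suppose the formula is satisfiable. The gain of Lemma 4, with $v=0$, has norm at most one in these coordinates. Its closed-loop resolvents are bounded by $2\varepsilon^{-16}$. Its cost on every model is thus at most $8n\varepsilon^{-32}\le\varepsilon^{-33}$.

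Now let $u=K_1x$, $v=K_2x$ be feasible, with expected cost at most $L\varepsilon^{-33}$. Every stationary state covariance dominates $I$, so $\|K_2\|\le\varepsilon^{17}$. The matrix $\Delta_1:=-\varepsilon^{-15}K_2E^{-1}$ then has norm at most $q\varepsilon\le1/2$. With $\Delta_3=0$, it cancels $K_2$ in the closed loop. Consequently $K_1$ alone stabilizes every model with state matrix $A_x$ and $\|\Delta_2\|\le1/2$. Lemma 5 extracts a satisfying assignment from $K_1$. ∎
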